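\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\Loss}{\mathcal L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\essinf}{ess\,inf}

\title{Limits of Risk-sensitive Reinforcement Learning\\ with a Constant Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive Q-learning \citep{shen2014} passes the temporal difference error through a utility function. With vanishing learning rates it learns the corresponding utility-based shortfall. As a model of behavior, however, it is run with a constant learning rate $\alpha$ and a softmax policy with inverse temperature $\beta$. We determine, up to constant factors, how closely this agent can follow a prescribed shortfall. We consider small $\alpha$, finite episodic tasks with bounded rewards, and utility functions whose slopes lie between two fixed positive bounds. In single-step tasks, the agent's long-run choices asymptotically follow an explicit average of shortfalls, which for $\alpha\beta>0$ is not the shortfall of any such utility function. In discounted tasks with two or more steps, the worst-case long-run loss is at least of order $\min\{1,1/\beta+\alpha\beta\}$, whichever utility function the agent applies, and the original algorithm attains this order. In single-step tasks the best order is $\min\{1,1/\beta+(\alpha\beta)^p\}$, where $p=1$ if the prescribed utility has a kink at zero, $p=2$ if it is smooth and nonlinear, and $p=3$ if it is linear (its slopes being strictly inside the bounds). The smallest attainable losses in these three cases are of order $\alpha^{1/2}$, $\alpha^{2/3}$ and $\alpha^{3/4}$.
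\end{abstract}

\section{Introduction}

An agent that learns from experience acquires its attitude towards risk from two sources. One is the way in which it evaluates an outcome. The other is the way in which it collects outcomes: an option that has disappointed is tried less often, so an underestimate lasts longer than an overestimate.

The first source is the subject of \emph{risk-sensitive reinforcement learning}. \citet{mihatsch2002} weighted positive and negative temporal difference (TD) errors differently, and \citet{niv2012} used this rule to model human choices. \citet{shen2014} applied a general utility function to the TD error. They proved that, with suitably vanishing learning rates, the Q-values converge to those of a \emph{utility-based shortfall}, and that the softmax policy explores enough for this purpose. The model which they fit to their subjects has a constant learning rate, and risk preferences are read off the fitted utility function. Their convergence theorem does not cover this agent.

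The second source is known as the \emph{hot stove effect} \citep{march1996,denrell2001,niv2002,denrell2024}. The work closest to ours is \citet{denrell2007}, who computed the long-run choice probabilities of a softmax learner with a constant learning rate. That computation uses an update which is linear in the current estimate, so that the estimate is a weighted sum of independent outcomes. \citet{haupt2024} proved that $\varepsilon$-greedy learners become risk-averse, and gave corrections based on reweighting and on optimism. \citet{caze2013} and \citet{lefebvre2022} found that asymmetric updates can improve performance. For risk-neutral Q-learning with policies that depend on the current Q-values, \citet{nanda2025} proved finite-time bounds which require a uniform exploration component, and \citet{singh2026} bounded the regret when the softmax temperature decays.

These results leave open how far the guarantee of \citet{shen2014} extends to constant learning rates. In particular, the utility function is a free parameter of infinite dimension. One might expect that it can be chosen to cancel the sampling effect, or at least that the two sources combine into the shortfall of some other utility function. We show that both expectations are false, and we determine how much cancellation is possible. With a fixed discount factor in $(0,1)$ and two or more steps, no choice of utility function gains more than a constant factor in the worst case. With one step it gains up to two powers of $\alpha\beta$, the product of the learning rate and the inverse temperature. We are not aware of earlier lower bounds of this kind, which hold for all utility functions with slopes in a given interval, even when the objective is the expected reward.

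Section~\ref{sec:val} identifies the valuation function expressed by the agent's choices and shows that it is not a shortfall. Section~\ref{sec:limits} states the matching lower and upper bounds and discusses their scope. All proofs are given in Appendix~\ref{app}.

\section{Valuation Functions Revealed by Learning}\label{sec:val}

Fix $0<\epsilon<L$ and let
\[
\U:=\Big\{u:\mathbb R\to\mathbb R \ \Big|\ u(0)=0,\ \ \epsilon\le\frac{u(x)-u(y)}{x-y}\le L\ \text{ for all }x\ne y\Big\}.
\]
This is Assumption 3.1 of \citet{shen2014} with the reference point placed at zero.\footnote{Another acceptance level is equivalent to subtracting a constant from all rewards. In the tasks below this translates the Q-values of each layer, including their initial values, and leaves the choices unchanged.} A \emph{lottery} is a random variable $X$ with values in $[0,1]$. Its shortfall $\rho^u(X)$ is the unique $m$ with $\E u(X-m)=0$ \citep{follmer2004}.

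A \emph{task of horizon $H$} is a finite Markov decision process that is played in rounds. Its states are divided into $H$ layers. Each round starts at the only state $s_0$ of the first layer, moves through the layers in order, and ends in a terminal state of value $0$. Rewards are random, with finitely many values in $[0,1]$. The discount factor $\gamma\in(0,1)$ is fixed.

An \emph{agent} is a triple $(u,\alpha,\beta)$ with $u\in\U$, $0<\alpha\le 1/L$ and $\beta>0$. It starts from $Q=0$, chooses action $a$ at state $s$ with probability proportional to $e^{\beta Q(s,a)}$, observes the reward $r$ and the successor $s'$, and updates
\begin{equation}\label{eq:update}
Q(s,a)\Leftarrow Q(s,a)+\alpha\,u\Big(r+\gamma\max_{a'}Q(s',a')-Q(s,a)\Big).
\end{equation}
The same $u$ is used at all state-action pairs. The lower slope bound $\epsilon$ prevents the agent from imitating a much smaller learning rate by rescaling $u$. Throughout we write
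\[
c:=\alpha\beta .
\]

\subsection{Long-run Choices}

Call a task \emph{parallel} if the actions at $s_0$ start disjoint deterministic paths on which there is no further choice. Every task of horizon $1$ is parallel. The Q-values along one path, indexed by the number of times the path has been used, form a Markov chain. The following fact is the counterpart of the formula of \citet{denrell2007} for linear updates.

\begin{proposition}\label{prop:freq}
In a parallel task, the chain of each path $a$ has a unique stationary law. Let $Q_a$ be distributed as $Q(s_0,a)$ under this law, and let $R^a:=-\beta^{-1}\log\E e^{-\beta Q_a}$. With probability 1, the fraction of rounds in which $a$ is chosen converges to $e^{\beta R^a}/\sum_{a'}e^{\beta R^{a'}}$.
\end{proposition}

We call $R^a$ the \textbf{revealed value} of $a$. It is the sure reward that the agent would choose as often as $a$. For a lottery $X$, let $Q_X$ have the stationary law of the chain $q\mapsto q+\alpha u(X-q)$, and put
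\[
R_\beta(X):=-\beta^{-1}\log\E e^{-\beta Q_X}.
\]

\subsection{Averaged Shortfall}

For nonlinear $u$ the law of $Q_X$ has in general no closed form. The revealed value nevertheless has a simple limit. Define $u_0:=u$ and, for $t>0$,
\begin{equation}\label{eq:ut}
u_t(x):=\frac{1-e^{-tu(x)}}{t}.
\end{equation}
Let $G(t,m):=\E u_t(X-m)$, and let $\rho_t(X)$ be the root of $G(t,\cdot)$, that is, the shortfall induced by $u_t$. The \textbf{averaged shortfall} is
\[
\bar\rho^{\,u}_c(X):=\frac1c\int_0^c\rho_t(X)\,dt .
\]

\begin{theorem}\label{th:avg}
For each $c_1<\infty$ there is a constant $C=C(\epsilon,L,c_1)$ such that every agent with $c\le c_1$ and every lottery $X$ satisfy
\[
|R_\beta(X)-\bar\rho^{\,u}_c(X)|\le C\sqrt\alpha .
\]
If $|\partial_m^2G|\le M$ on $[0,c]\times[0,1]$, the right-hand side can be replaced by $CM\alpha$. For fixed $u$ and $X$, we have $R_\beta(X)\to\essinf X$ as $\alpha\to0$ and $c\to\infty$.
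\end{theorem}

The equation $\E e^{-tu(X-m)}=1$, which defines $\rho_t$, is the familiar Cram\'er condition for the increments of the chain. The proof in Appendix~\ref{app:avg} needs no large deviation theory, however.

As an illustration, let $u$ be $C^3$ near $0$ and let the values of $X$ lie in an interval of length $h$. For fixed $c$, Taylor expansion gives
\[
\bar\rho^{\,u}_c(X)=\E X+\Big(\frac{u''(0)}{2u'(0)}-\frac{c\,u'(0)}4\Big)\Var X+O(h^3).
\]
An agent with a convex utility function, whose shortfall is risk-seeking, therefore avoids small risks if $u''(0)<c\,u'(0)^2/2$. At this order the sampling effect looks like a change of utility function. It is not one.

\begin{theorem}\label{th:never}
For all $u,v\in\U$ and all $c\in(0,\infty)$, there is a lottery $X$ with $\bar\rho^{\,u}_c(X)\ne\rho^v(X)$.
\end{theorem}

The proof (Appendix~\ref{app:never}) starts from a known property of shortfalls: a mixture of two lotteries with the same shortfall has that shortfall again \citep[cf.][]{weber2006}.

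\section{Limits of Risk-sensitive Q-learning}\label{sec:limits}

We now prescribe a \emph{target} utility $v\in\U$. The optimal Q-values of \citet{shen2014} are the solution of
\begin{equation}\label{eq:bellman}
\E\big[v\big(r+\gamma V^*(s')-Q^*(s,a)\big)\,\big|\,s,a\big]=0,\qquad V^*(s)=\max_aQ^*(s,a).
\end{equation}
Let $(s^n_h,a^n_h)$ be the pair visited at step $h$ of round $n$. The \textbf{long-run loss} of an agent in a task is
\[
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\E\sum_{h=1}^H\gamma^{h-1}\big[V^*(s^n_h)-Q^*(s^n_h,a^n_h)\big].
\]
For linear $v$ this is the usual regret per round. Fix $d\ge2H$, and let $\Loss_H(u,\alpha,\beta)$ be the supremum of the long-run loss over all tasks of horizon $H$ with at most $d$ state-action pairs. The original algorithm uses $u=v$. We allow any $u\in\U$, which may depend on $v$, $\gamma$, $H$, $\alpha$ and $\beta$.

\subsection{Sequential Tasks}

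\begin{theorem}\label{th:seq}
Let $H\ge2$, $\gamma\in(0,1)$ and $v\in\U$. There are constants $k,K,\alpha_0>0$ such that for all $\alpha\le\alpha_0$ and all $\beta>0$,
\[
k\min\Big\{1,\frac1\beta+\alpha\beta\Big\}\le\inf_{u\in\U}\Loss_H(u,\alpha,\beta)\le\Loss_H(v,\alpha,\beta)\le K\min\Big\{1,\frac1\beta+\alpha\beta\Big\}.
\]
The constants $k$ and $\alpha_0$ depend only on $\epsilon,L,\gamma$. The constant $K$ depends also on $H$ and $d$.
\end{theorem}

The proof is in Appendix~\ref{app:seq}. As $\alpha\to0$, the worst-case loss of the original algorithm thus vanishes if and only if $\beta\to\infty$ and $\alpha\beta\to0$. The smallest possible loss is of order $\sqrt\alpha$.

The lower bound uses a fair coin that is paid either at the first step or at the second. The sampling effect is weaker for the delayed coin, so no utility function can correct both. The upper bound does not depend on the transition probabilities, and it holds although some pairs are visited with a frequency that is exponentially small in $\beta$.

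\subsection{Single-step Tasks}

Without delayed rewards, part of the sampling effect can be removed. Let
\[
\Ein(y):=\int_0^1\frac{1-e^{-\tau y}}{\tau}\,d\tau=y-\frac{y^2}4+O(y^3).
\]
This is an analytic bijection of $\mathbb R$ with positive derivative. The average of the utilities in Eq.~\eqref{eq:ut} is
\begin{equation}\label{eq:ubar}
\bar u:=\frac1c\int_0^cu_t\,dt=\frac{\Ein(cu)}c .
\end{equation}
Solving $\bar u=v$ gives the \emph{compensated utility}
\begin{equation}\label{eq:comp}
u(x)=c^{-1}\Ein^{-1}\big(c\,v(x)\big),\qquad x\in[-1,1].
\end{equation}

\begin{theorem}\label{th:one}
Let the slopes of $v\in\U$ lie in a closed subinterval of $(\epsilon,L)$. Suppose that one of the following holds, and define $p$ accordingly.
\begin{itemize}
\item[(a)] The one-sided derivatives $v'(0-)$ and $v'(0+)$ exist and differ: $p=1$.
\item[(b)] On $[-1,1]$, $v$ is $C^2$ and not linear: $p=2$.
\item[(c)] On $[-1,1]$, $v$ is linear: $p=3$.
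\end{itemize}
Then there are constants $k,K,\alpha_0>0$, depending on $v,\epsilon,L,d$, such that for all $\alpha\le\alpha_0$ and all $\beta>0$,
\[
k\min\Big\{1,\frac1\beta+(\alpha\beta)^p\Big\}\le\inf_{u\in\U}\Loss_1(u,\alpha,\beta)\le K\min\Big\{1,\frac1\beta+(\alpha\beta)^p\Big\}.
\]
The upper bound is attained by $u=v$ in case (a), and, for small $\alpha\beta$, by Eq.~\eqref{eq:comp} in cases (b) and (c). The lower bound with $p=2$ holds for every $v\in\U$ that is not linear on $[-1,1]$.
\end{theorem}

The proof is in Appendix~\ref{app:one}. Case (a) contains the nonlinear utilities of \citet{mihatsch2002} and \citet{niv2012}. Table~\ref{tab} lists the result of optimizing over $\beta$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
horizon & target utility & best $\beta$ & smallest loss\\ \hline
$H\ge2$ & any & $\alpha^{-1/2}$ & $\alpha^{1/2}$\\ \hline
$H=1$ & kink at zero & $\alpha^{-1/2}$ & $\alpha^{1/2}$\\ \hline
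$H=1$ & smooth and nonlinear & $\alpha^{-2/3}$ & $\alpha^{2/3}$\\ \hline
$H=1$ & linear & $\alpha^{-3/4}$ & $\alpha^{3/4}$\\ \hline
\end{tabular}
\caption{Orders, as $\alpha\to0$, of the smallest worst-case long-run loss over all $u\in\U$ and $\beta>0$, under the assumptions of Theorems~\ref{th:seq} and~\ref{th:one}.}
\label{tab}
\end{table}

\subsection{Discussion}

For modeling behavior, the results mean that the shape of a fitted utility function does not by itself give the long-run risk preference of the fitted agent. In the limit of Theorem~\ref{th:avg}, the preference is determined by the product $\alpha\beta u$, whose scale matters as well as its shape. Conversely, an agent that aims at the expected reward in single-step tasks can reach the best order with the convex utility $x+\alpha\beta x^2/4+\cdots$ of Eq.~\eqref{eq:comp}. Learning more from good news than from bad news is thus compatible with a risk-neutral objective, in line with the findings of \citet{caze2013} and \citet{lefebvre2022}.

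Our bounds concern long-run averages. The time needed to approach them can be exponential in $\beta$, and we make no claim about the experimental data of \citet{shen2014}. Their power utilities are covered only after linearization near zero and truncation. We do not treat tasks without a terminal state, or utility functions that differ between state-action pairs. The lower constant in Theorem~\ref{th:one} comes from a compactness argument and is not explicit.

\section{Summary}

With a small constant learning rate and a softmax policy, risk-sensitive Q-learning values a lottery by an average of shortfalls. Within the class $\U$, no change of utility function turns this average into a shortfall. In discounted episodic tasks with at least two steps, the original algorithm is therefore as good as any of its variants up to a constant factor, and its best worst-case loss is of order $\sqrt\alpha$. In single-step tasks an explicit compensation lowers this to $\alpha^{2/3}$ for smooth nonlinear targets and to $\alpha^{3/4}$ for linear targets, and these orders are optimal. For a target with a kink at zero the order cannot be lowered.

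\appendix
\section{Mathematical Proofs}\label{app}

The letters $k$ and $C$ denote positive constants that may change from line to line. They do not depend on $u\in\U$, $\alpha$ or $\beta$, except in Appendix~\ref{app:never}, where $u$ and $c$ are fixed. Subscripts on $G$ denote partial derivatives.

Since $\alpha L\le1$, the update \eqref{eq:update} moves $Q(s,a)$ to a convex combination of itself and $r+\gamma\max_{a'}Q(s',a')$, with weight in $[\alpha\epsilon,\alpha L]$ on the latter. Hence all Q-values stay in $[0,H]$, and $\essinf X\le Q_X\le1$.

From $u_t(x)=\int_0^{u(x)}e^{-ty}dy$ we see that, for $t\le c_1$ and $|x|\le1$, the slopes of $u_t$ lie in $[k,C]$ and $kx^2\le-\partial_tu_t(x)\le Cx^2$. Therefore, on $[0,c_1]\times[0,1]$,
\begin{equation}\label{eq:G}
k\le-\frac{G(t,m)-G(t,m')}{m-m'}\le C,\qquad k\Var X\le-G_t(t,m)\le C\,\E(X-m)^2 .
\end{equation}
If the values of $X$ lie in an interval of length $h$, it follows that
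\begin{equation}\label{eq:rho}
k\,(t-s)\Var X\le\rho_s(X)-\rho_t(X)\le C\,(t-s)\,h^2,\qquad0\le s\le t\le c_1 .
\end{equation}

Call $X$ \emph{smooth} if it has a density $\varphi_X\in C_c^\infty(0,1)$. Then $G(t,m)=\int u_t(x)\varphi_X(x+m)\,dx$ is $C^\infty$, and each of its derivatives is bounded on $[0,c_1]\times[0,1]$, uniformly in $u\in\U$. By the implicit function theorem the same holds for $t\mapsto\rho_t(X)$.

\subsection{Proofs for the Revealed Value}\label{app:avg}

\begin{proof}[Proof of Proposition~\ref{prop:freq}]
For given rewards, one use of a path is a contraction of its Q-values in the sup-norm, with factor $1-\alpha\epsilon(1-\gamma)$. So the chain is a Feller chain on a compact space with a unique stationary law. For such a chain, time averages of a continuous function converge almost surely to the stationary mean from every initial state \citep{breiman1960}.

We use the exponential embedding known from reinforced processes \citep{davis1990}. Run the paths independently in continuous time, using path $a$ at rate $e^{\beta Q(s_0,a)}$. The order in which the paths are used has the law of the agent's choices. The $n$th use of $a$ occurs at time $\sum_{j<n}E_je^{-\beta q_j}$, where $q_j$ is the value of $Q(s_0,a)$ after $j$ uses and the $E_j$ are independent standard exponential variables, independent of the chain. Divided by $n$, this time converges almost surely to $\E e^{-\beta Q_a}=e^{-\beta R^a}$. Hence $a$ is used at asymptotic rate $e^{\beta R^a}$.
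\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:avg}]
Write $Q=Q_X$. For $0<\theta\le\beta$, let $\E_\theta$ be the expectation under the law of $Q$ reweighted by $e^{-\theta Q}$, with mean $\mu_\theta$ and variance $\sigma_\theta^2$. Then $R_\beta(X)=\beta^{-1}\int_0^\beta\mu_\theta\,d\theta$.

By stationarity, $\E[e^{-\theta Q}e^{-\alpha\theta u(X-Q)}]=\E e^{-\theta Q}$ with $X$ independent of $Q$. That is,
\begin{equation}\label{eq:stat}
\E\big[e^{-\theta Q}G(\alpha\theta,Q)\big]=0\qquad\text{for all }\theta>0 .
\end{equation}
Differentiating in $\theta$ and writing $t=\alpha\theta$ gives
\[
-\Cov_\theta\big(Q,G(t,Q)\big)=-\alpha\,\E_\theta G_t(t,Q).
\]
By Eq.~\eqref{eq:G}, the left-hand side is at least $k\sigma_\theta^2$ and the right-hand side is at most $C\alpha$. Thus $\sigma_\theta^2\le C\alpha$. By Eqs.~\eqref{eq:G} and \eqref{eq:stat},
\[
|\mu_\theta-\rho_t(X)|\le C|G(t,\mu_\theta)|=C\big|\E_\theta[G(t,\mu_\theta)-G(t,Q)]\big| .
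\]
This is at most $C\sigma_\theta$, and it is at most $CM\sigma_\theta^2$ if $|G_{mm}|\le M$. Averaging over $\theta\in(0,\beta)$ proves both bounds.

If $m>\essinf X$, then $\E e^{-tu(X-m)}\to\infty$ as $t\to\infty$. So $\rho_t(X)$ and $\bar\rho^{\,u}_t(X)$ tend to $\essinf X$. Since $R_\beta$ is nonincreasing in $\beta$, for $c\ge c_1$ we have
\begin{equation}\label{eq:large}
\essinf X\le R_\beta(X)\le R_{c_1/\alpha}(X)\le\bar\rho^{\,u}_{c_1}(X)+C\sqrt\alpha .
\end{equation}
Let first $\alpha\to0$ and then $c_1\to\infty$.
\end{proof}

We next relate the loss to the \emph{bias} $B:=\sup_X|R_\beta(X)-\rho^v(X)|$.

\begin{lemma}\label{lm:loss}
(i) $4\Loss_H\ge\min\{1,1/\beta\}$.

(ii) If a path of length $H$ has revealed value $R\in[0,1]$ and optimal value $Q^*(s_0,a)=z\in[0,1]$, then $4\Loss_H\ge|R-z|$. In particular, $4\Loss_H\ge B$.

(iii) $\Loss_1\le2B+\beta^{-1}\log d$.

(iv) There are $c_1,\alpha_0,k>0$, depending only on $\epsilon$ and $L$, such that $B\ge k$ whenever $c\ge c_1$ and $\alpha\le\alpha_0$.
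\end{lemma}

\begin{proof}
A path that pays $X$ at the first step and $0$ afterwards has revealed value $R_\beta(X)$ and optimal value $\rho^v(X)$. For a sure reward both equal that reward.

(i) Offer the sure rewards $0$ and $\min\{1,1/\beta\}$. The former is chosen with frequency at least $1/(1+e)\ge1/4$.

(ii) Offer the path together with the sure reward $(R+z)/2$. The worse option costs $|R-z|/2$ and is chosen with frequency at least $1/2$. It remains to see that lotteries with finitely many values suffice in the definition of $B$. The map $(x,q)\mapsto q+\alpha u(x-q)$ is nondecreasing in both arguments and commutes with common translations. Hence $|X-X'|\le\eta$ implies $|R_\beta(X)-R_\beta(X')|\le\eta$. The same holds for $\rho^v$, so $X$ may be rounded.

(iii) Under a softmax law on at most $d$ numbers, the mean falls short of the maximum by at most $\beta^{-1}\log d$. Apply this to the revealed values.

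(iv) Let $X$ be a fair coin with values $0$ and $1$. Then $\rho^v(X)\ge\epsilon/(\epsilon+L)$. Also $1=\E e^{-tu(X-\rho_t)}\ge\frac12e^{t\epsilon\rho_t}$, so $\rho_t(X)\le\min\{1,(\log2)/(\epsilon t)\}$ for every $u\in\U$. Now use Eq.~\eqref{eq:large} with $c_1$ large and then $\alpha_0$ small.
\end{proof}

\subsection{The Averaged Shortfall Is Not a Shortfall}\label{app:never}

\begin{proof}[Proof of Theorem~\ref{th:never}]
Suppose that $\bar\rho^{\,u}_c=\rho^v$ on all lotteries. Let $J=(-\frac12,\frac12)$. Call a finitely supported positive measure $\mu$ on $J$ \emph{balanced} if $\int v\,d\mu=0$. Measures with one or two atoms show that a function whose integral vanishes for all balanced $\mu$ is a multiple of $v$ on $J$.

If $\rho^v(X)=\frac12$, $\mu$ is balanced and $\lambda\ge0$, let $X^\lambda$ be the lottery for which the law of $X^\lambda-\frac12$ is proportional to $\operatorname{law}(X-\frac12)+\lambda\mu$. Then $\rho^v(X^\lambda)=\frac12$, and so
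\begin{equation}\label{eq:mix}
\int_0^c\big(\rho_t(X^\lambda)-\tfrac12\big)\,dt=0\qquad\text{for all }\lambda\ge0 .
\end{equation}

\emph{Step 1: $v$ has one derivative more than $u$.} Take $X$ smooth. Put $m_t=\rho_t(X)-\frac12$ and $D_t=-G_m(t,\rho_t(X))>0$. Uniformly in $t$,
\[
\rho_t(X^\lambda)=\rho_t(X)+\frac\lambda{D_t}\int u_t(x-m_t)\,d\mu(x)+O(\lambda^2).
\]
By Eq.~\eqref{eq:mix}, the function $f(x)=\int_0^cu_t(x-m_t)D_t^{-1}dt$ is a multiple of $v$ on $J$. The multiple is nonzero because $f$ is strictly increasing.

By Eq.~\eqref{eq:G}, $t\mapsto m_t$ has a strictly negative derivative. Changing variables gives $f(x)=\int_{m_c}^{m_0}F(m,u(x-m))\,dm$ with $F$ of class $C^\infty$. Substituting $y=x-m$ and differentiating in $x$, we get
\[
f'(x)=F\big(m_c,u(x-m_c)\big)-F\big(m_0,u(x-m_0)\big)+\int_{m_c}^{m_0}\partial_1F\big(m,u(x-m)\big)\,dm .
\]
Thus $v'$ exists and is Lipschitz on $J$. We can make $\max_t|m_t|$ arbitrarily small by concentrating $X$. Hence $u\in C^j(J)$ implies $v\in C^{j+1}(J)$.

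\emph{Step 2: $u$ is differentiable at $0$.} Let the values of $X$ lie in an interval of small length $h$. Step 1 gives $\rho^v(X)=\E X+O(h^2)$, and Eq.~\eqref{eq:rho} gives $\bar\rho^{\,u}_c(X)=\rho^u(X)+O(h^2)$. So $\E u(X-\E X)=O(h^2)$. Lotteries with two values now give
\[
|u(x)/x-u(x')/x'|\le C|x|
\]
for small $x,x'$ of opposite signs with $|x|/2\le|x'|\le|x|$. Chaining such pairs and summing a geometric series extends the bound to all $0<|x'|\le|x|$. Therefore $\kappa:=u'(0)$ exists, and $\kappa>0$.

\emph{Step 3: $u$ is $C^\infty$ on $J$.} Take $X\equiv\frac12$. Then $m=\rho_t(X^\lambda)-\frac12$ solves
\begin{equation}\label{eq:atom}
u_t(-m)+\lambda\int u_t(x-m)\,d\mu(x)=0 .
\end{equation}
So $\kappa m=\lambda\int u_t\,d\mu+o(\lambda)$, uniformly in $t$. By Eq.~\eqref{eq:mix}, $\bar u$ is a nonzero multiple of $v$ on $J$. By Eq.~\eqref{eq:ubar}, $u$ is then as smooth as $v$. Together with Step 1 this gives $u\in C^\infty(J)$.

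\emph{Step 4: a quadratic identity.} Replacing $(u,c)$ by $(cu,1)$ does not change the averaged shortfall, so assume $c=1$. Put $\kappa=u'(0)$, $b=u''(0)/\kappa$ and
\[
g(t)=\int u_t\,d\mu,\qquad h(t)=\int u_t'\,d\mu .
\]
Since $u_t''(0)=\kappa(b-\kappa t)$, the solution of Eq.~\eqref{eq:atom} is
\[
m=\frac{\lambda g}\kappa+\frac{\lambda^2}{\kappa^2}\Big(\frac{b-\kappa t}2\,g^2-gh\Big)+O(\lambda^3).
\]
By Step 3, $\mu$ is balanced exactly when $\int_0^1g\,dt=0$. Eq.~\eqref{eq:mix} thus gives
\begin{equation}\label{eq:quad}
\int_0^1g\,dt=0\quad\Longrightarrow\quad\int_0^1\Big(\frac{b-\kappa t}2\,g^2-gh\Big)dt=0 .
\end{equation}
This extends to finitely supported signed $\mu$. Indeed, take a balanced $\mu_0$ whose support contains that of $\mu$. The last integral, evaluated at $\mu+s\mu_0$, is a polynomial in $s$ that vanishes for all large $s$.

\emph{Step 5: the contradiction.} Use the coordinate $\xi=u(x)$ and put $\psi(\xi)=u'(x)$, so that $\psi(0)=\kappa$ and $\psi'(0)=b$. In this coordinate $u_t=(1-e^{-t\xi})/t$ and $u_t'=\psi(\xi)e^{-t\xi}$.

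By taking limits of finite differences, we may replace integration against $\mu$ in Eq.~\eqref{eq:quad} by any functional $f\mapsto\sum_{j=1}^3a_j\partial_\xi^jf(0)$. (The constraint is kept along the approximation by adding a vanishing multiple of the first difference quotient, for which $g\to1$.) For such a functional, $tg(t)=-\sum_ja_j(-t)^j$, so $g$ is an arbitrary polynomial of degree at most $2$. The functional maps $\xi^ie^{-t\xi}$ to $(-\partial_t)^i(-tg)$. Expanding $\psi$ at $0$ therefore gives
\[
h=-\kappa\,tg+b\,(tg)'+(\text{a polynomial of lower degree than }g).
\]
Let $g$ be the Legendre polynomial of degree $n\in\{1,2\}$ on $[0,1]$, normalized by $\int g^2=1$. It is orthogonal to all polynomials of lower degree. Hence $\int g=0$ and $\int g\,(tg)'=n+1$, and by symmetry $\int tg^2=\frac12$. Eq.~\eqref{eq:quad} becomes
\[
\kappa/4=(n+\tfrac12)\,b\qquad\text{for }n=1\text{ and }n=2 .
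\]
This forces $b=0$ and $\kappa=0$, a contradiction.
\end{proof}

\subsection{Proofs for Sequential Tasks}\label{app:seq}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:seq}]
By Lemma~\ref{lm:loss}(i), (ii) and (iv), we may assume $\beta\ge1$ and $c\le c_1$. Let $X$ be a fair coin with values $0$ and $1$. Consider the path that pays $X$ at the second step and $0$ at all other steps. Its optimal value is $\gamma\rho^v(X)$.

Let $Q_1,Q_2$ be its first two Q-values under the stationary law. Then $Q_2$ has the law of $Q_X$. One update replaces $Q_1$ by $Q_1^+=(1-\alpha\xi)Q_1+\alpha\xi\gamma Q_2$ with a random $\xi\in[\epsilon,L]$. By convexity,
\[
e^{-\beta Q_1^+}\le(1-\alpha\epsilon)e^{-\beta Q_1}+\alpha Le^{-\gamma\beta Q_2}.
\]
Taking expectations gives $\E e^{-\beta Q_1}\le(L/\epsilon)\E e^{-\gamma\beta Q_2}$. The revealed value of the path is therefore at least $\gamma R_{\gamma\beta}(X)-\beta^{-1}\log(L/\epsilon)$.

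Apply Lemma~\ref{lm:loss}(ii) to this path and to the path that pays $X$ at the first step:
\[
4\Loss_H\ge\gamma R_{\gamma\beta}(X)-\gamma\rho^v(X)-C/\beta,\qquad4\Loss_H\ge\rho^v(X)-R_\beta(X).
\]
Adding $\gamma$ times the second inequality to the first eliminates the target. By Theorem~\ref{th:avg} and Eq.~\eqref{eq:rho},
\[
8\Loss_H\ge\frac\gamma c\int_0^c\big(\rho_{\gamma t}(X)-\rho_t(X)\big)dt-C\sqrt\alpha-\frac C\beta\ge kc-C\sqrt\alpha-\frac C\beta .
\]
Since $\sqrt\alpha\le\eta c+1/(\eta\beta)$ for every $\eta>0$, we obtain $\Loss_H\ge kc-C/\beta$ with new constants. Together with $\Loss_H\ge1/(4\beta)$ this proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:seq}]
Let $u=v$ and delete all unreachable states. Let $Q$ be the table at the start of a round, let $\Delta=Q-Q^*$, and let $\|\Delta\|$ be its sup-norm. Because the task is layered, all choices and all TD errors of the round are computed from $Q$.

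Let $\omega_i(Q)>0$ be the probability that the pair $i=(s,a)$ is visited in the round. Replacing $Q^*$ by $Q$ changes each action probability by a factor of at most $e^{2\beta\|\Delta\|}$ in either direction. Hence
\begin{equation}\label{eq:occ}
e^{-2H\beta\|\Delta\|}\le\omega_i(Q)/\omega_i(Q^*)\le e^{2H\beta\|\Delta\|}.
\end{equation}

Condition on $Q$ and on a visit to $i$, and let $\Delta_i^+$ be the error after the update. Put $\delta=r+\gamma V^*(s')-Q^*(i)$. Then $\E v(\delta)=0$ by Eq.~\eqref{eq:bellman}, and $|v(\delta)|\le LH$. Fix a sign and put $z=\pm\Delta_i-\gamma\|\Delta\|$. Since $|\max_{a'}Q(s',a')-V^*(s')|\le\|\Delta\|$, the slope bounds of $v$ give
\[
\pm\Delta_i^+-\gamma\|\Delta\|\le g(z)\pm\alpha v(\delta),\qquad g(z):=\max\{(1-\alpha\epsilon)z,(1-\alpha L)z\}.
\]
For $\theta>0$ set
\[
x=\tfrac12(\alpha\theta LH)^2+\alpha L,\qquad z_0=\frac{2x}{\alpha\epsilon\theta},\qquad A=3e^{2x+\theta z_0}.
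\]
Hoeffding's lemma gives $\E e^{\pm\alpha\theta v(\delta)}\le e^x$. We claim that for all real $z$,
\begin{equation}\label{eq:drift}
e^{\theta g(z)+x}-e^{\theta z-x}\le(1-e^{-x})A .
\end{equation}
For $z\ge z_0$ the left-hand side is nonpositive. For $z<z_0$ we use $e^{\theta g(z)}\le e^{\theta z}+\alpha L$, which is clear for $z\ge0$ and follows from convexity for $z<0$. The left-hand side is then at most $(e^x-e^{-x})e^{\theta z_0}+xe^x$. Eq.~\eqref{eq:drift} follows from $e^x-e^{-x}\le2e^x(1-e^{-x})$ and $x\le e^x(1-e^{-x})$.

If $i$ is not visited, its error does not change. Conditioning on $Q$ alone, we thus obtain
\[
\E\big[e^{\pm\theta\Delta_i^+}-e^{\pm\theta\Delta_i}\,\big|\,Q\big]\le(1-e^{-x})\,\omega_i(Q)\big(Ae^{\gamma\theta\|\Delta\|}-e^{\pm\theta\Delta_i}\big).
\]
Let $\nu$ be any weak limit point, as $N\to\infty$, of the average of the laws of $Q$ over the first $N$ rounds. The expectations of the left-hand side telescope and $Q$ is bounded, so
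\[
\int\omega_i\,e^{\pm\theta\Delta_i}\,d\nu\le A\int\omega_i\,e^{\gamma\theta\|\Delta\|}\,d\nu .
\]
Insert Eq.~\eqref{eq:occ}, cancel $\omega_i(Q^*)$, and sum over $i$ and both signs:
\[
\int e^{(\theta-2H\beta)\|\Delta\|}d\nu\le2dA\int e^{(\gamma\theta+2H\beta)\|\Delta\|}d\nu .
\]
Choose $\theta=(8H\beta+\alpha^{-1/2})/(1-\gamma)$. The two exponents differ by $\lambda=(1-\gamma)\theta-4H\beta\ge(1-\gamma)\theta/2$. Increasing functions of $\|\Delta\|$ are nonnegatively correlated, so $\int e^{\lambda\|\Delta\|}d\nu\le2dA$. As $\log A\le C(1+\alpha\theta^2)$, Jensen's inequality gives
\[
\int\|\Delta\|\,d\nu\le C(1/\theta+\alpha\theta)\le C(\sqrt\alpha+\alpha\beta)\le C(1/\beta+\alpha\beta).
\]
Given $Q$, the expected loss of a round is at most $H(2\|\Delta\|+\beta^{-1}\log d)$. It is also at most $H^2$. This proves the bound.
\end{proof}

\subsection{Proofs for Single-step Tasks}\label{app:one}

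\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:one}]
The loss is at most $1$, so we may assume that $c$ is below a small constant. In particular $\alpha\le1/\beta$. By Lemma~\ref{lm:loss}(iii) it suffices to show $B\le C(1/\beta+c^p)$.

In case (a) take $u=v$. Theorem~\ref{th:avg} and Eq.~\eqref{eq:rho} give $B\le C(\sqrt\alpha+c)\le C(1/\beta+c)$.

In cases (b) and (c) take $u$ from Eq.~\eqref{eq:comp} and extend it affinely outside $[-1,1]$. For small $c$ it belongs to $\U$. For $t\le c$,
\[
u_t=v+\Big(\frac c4-\frac t2\Big)v^2+O(c^2)\qquad\text{in }C^2[-1,1].
\]
So $G_{mm}$ is bounded uniformly over all lotteries, and $R_\beta=\bar\rho^{\,u}_c+O(\alpha)$. Let $z=\rho^v(X)$ and $m_t=\rho_t(X)-z$. Then $G(t,z)=O(c)$, hence $m_t=O(c)$, and
\begin{equation}\label{eq:up}
0=G(t,z+m_t)=G(t,z)-m_t\,\E v'(X-z)+O(c^2).
\end{equation}
Since $\bar u=v$, the average of $G(t,z)$ over $t\in[0,c]$ is zero. Thus the average of $m_t$ is $O(c^2)$, which settles (b).

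In case (c), $v(x)=\kappa x$ and $\E(X-z)=0$. Hence $G_m(t,z)=-\kappa+O(c^2)$ and $G_{mm}=O(c)$. The error in Eq.~\eqref{eq:up} is then $O(c^3)$, and so is the average of $m_t$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:one}]
For $p=2$ we assume only that $v\in\U$ is not linear on $[-1,1]$. Suppose the bound fails. Then there is a sequence of agents with $\alpha\to0$ and $\Loss_1=o(\min\{1,1/\beta+c^p\})$. We suppress the index of the sequence and pass to subsequences freely.

By Lemma~\ref{lm:loss}, we have $\beta\to\infty$, $1/\beta=o(c^p)$, $B=o(c^p)$ and $B\to0$, and eventually $c\le c_1$. Hence $\alpha=c/\beta=o(c^{p+1})$. Theorem~\ref{th:avg} gives
\begin{align}
\sup_X|\bar\rho^{\,u}_c(X)-\rho^v(X)|&=o(c),\label{eq:all}\\
\bar\rho^{\,u}_c(X)-\rho^v(X)&=o(c^p)\quad\text{for each smooth }X.\label{eq:smooth}
\end{align}

\emph{The case $p=1$.} We construct a family of lotteries along which the target has a kink, while the averaged shortfall is smooth at scale $c$. Fix a smooth lottery $Z$ and let $z=\rho^v(Z)$. For small $|y|$, let $X_y$ equal $z$ or $Z+y$, each with probability $\frac12$. Let $-D<0$ be the derivative of $m\mapsto\E v(Z-m)$ at $z$. Then $f(y)=\rho^v(X_y)$ satisfies
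\[
f(y)=z+\frac{D}{D+v'(0\mp)}\,y+o(y)\qquad\text{as }y\to0\pm .
\]
So $|f(y_0)+f(-y_0)-2f(0)|\ge ky_0$ for all small $y_0>0$.

Let $F(y)=\bar\rho^{\,u}_c(X_y)$, and let $G(t,m;y)$ be the function $G$ of $X_y$. Then
\[
cF(y)=\int_0^1\tau_m(y)\,dm,\qquad\tau_m(y):=\big|\{t\in[0,c]:G(t,m;y)>0\}\big| ,
\]
where $|\cdot|$ is Lebesgue measure. For fixed $m$, the function $G$ is $C^2$ in $(t,y)$ with uniformly bounded derivatives, and $G_t\le-k$. In particular, each $\tau_m$ is $C$-Lipschitz. Write $\rho_t=\rho_t(X_0)$, and note that $|\rho_t(X_y)-\rho_t|\le|y|$. On $[-y_0,y_0]$ there are three possibilities.
\begin{itemize}
\item If $m<\rho_c-y_0$ or $m>\rho_0+y_0$, then $\tau_m$ is constant.
\item If $\rho_c+y_0<m<\rho_0-y_0$, then $\tau_m(y)$ is the root of $G(\cdot,m;y)$ in $(0,c)$, and $|\tau_m''|\le C$ by the implicit function theorem.
\item The remaining $m$ form a set of measure at most $4y_0$, on which we use the Lipschitz bound.
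\end{itemize}
It follows that $|F(y_0)+F(-y_0)-2F(0)|\le Cy_0^2/c$. Take $y_0=\eta c$ with a small fixed $\eta>0$. Eq.~\eqref{eq:all} gives $k\eta c\le C\eta^2c+o(c)$, which is false for $\eta<k/C$.

\emph{An expansion for $p=2$ and $p=3$.} By the Arzel\`a--Ascoli theorem we may assume that $u\to u^*\in\U$ locally uniformly and that $c\to c^*$. If $c^*>0$, Eq.~\eqref{eq:all} gives $\bar\rho^{\,u^*}_{c^*}=\rho^v$, contrary to Theorem~\ref{th:never}. So $c\to0$ and $\rho^{u^*}=\rho^v$. Lotteries with two values then show that $u^*=\kappa v$ on $[-1,1]$ for some $\kappa>0$.

Let $J=(-z,1-z)$. For $p=2$ choose $z\in(0,1)$ such that $v$ is not linear on $J$. For $p=3$ take $z=\frac12$. Write $\langle f\rangle=\int f\varphi$, and let
\[
\mathcal V=\{\varphi\in C_c^\infty(J):\langle v\rangle=0\}.
\]
Since $v$ changes sign in $J$, every element of $\mathcal V$ becomes nonnegative after adding a large multiple of a suitable nonnegative element. In particular, the probability densities in $\mathcal V$ span $\mathcal V$.

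Fix such a density $\varphi$, and let $X-z$ have density $\varphi$, so that $\rho^v(X)=z$. Primes on $\rho$ denote derivatives in $t$. By the midpoint rule,
\begin{align*}
\bar\rho^{\,u}_c(X)&=\rho_{c/2}+\frac{c^2}{24}\rho''_{c/2}+O(c^4),\\
\langle\bar u\rangle&=G(\tfrac c2,z)+\frac{c^2}{24}G_{tt}(\tfrac c2,z)+O(c^4).
\end{align*}
By Eq.~\eqref{eq:smooth}, $z-\rho_{c/2}=\frac{c^2}{24}\rho''_{c/2}+o(c^p)=O(c^2)$. Hence $G(\frac c2,z)=\frac{c^2}{24}G_m\rho''_{c/2}+o(c^p)$. Differentiating $G(t,\rho_t)=0$ gives
\[
\rho'=-G_t/G_m,\qquad G_m\rho''+G_{tt}=-2G_{tm}\rho'-G_{mm}\rho'^2 .
\]
Moving the point of evaluation from $\rho_{c/2}$ to $z$ changes each derivative of $G$ by $O(c^2)$. Therefore
\begin{equation}\label{eq:key}
\langle\bar u\rangle=\frac{c^2}{24}N+o(c^p),\qquad N:=\Big(\frac{2G_{tm}G_t}{G_m}-\frac{G_{mm}G_t^2}{G_m^2}\Big)\Big|_{(c/2,\,z)} .
\end{equation}
Here $\partial_t^i\partial_m^jG(t,z)=\int(\partial_t^iu_t)\,\varphi^{(j)}$. The left-hand side of Eq.~\eqref{eq:key} is linear in $\varphi$. We show that the leading term on the right is not.

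\emph{The case $p=2$.} Define linear forms on $\mathcal V$ by
\[
S=\langle v^2\rangle,\qquad D=\langle v'\rangle,\qquad P=\langle vv'\rangle,\qquad W=\int v\varphi'' .
\]
Since $u\to\kappa v$ and $c\to0$, we have $G_t\to-\kappa^2S/2$, $G_m\to-\kappa D$, $G_{tm}\to\kappa^2P$ and $G_{mm}\to\kappa W$. By Eq.~\eqref{eq:key}, $24\langle\bar u\rangle/(\kappa^3c^2)$ converges for every density in $\mathcal V$. It therefore converges on all of $\mathcal V$ to a linear form $A$, and for densities
\begin{equation}\label{eq:poly}
S\,(4PD-WS)=4AD^2 .
\end{equation}
By homogeneity this holds for all nonnegative $\varphi\in\mathcal V$. Both sides are polynomials along lines, so it holds on $\mathcal V$. It is thus an identity in the polynomial ring generated by a basis of the span of the five forms, and in this ring every nonzero linear form is prime.

For bounded $f$, the form $\langle f\rangle$ vanishes on $\mathcal V$ only if $f$ is a multiple of $v$ almost everywhere on $J$. Since $v'\ge\epsilon$ almost everywhere and $v(0)=0$, we conclude:
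\begin{itemize}
\item[$(*)$] if $\langle f\rangle=jD$ on $\mathcal V$ for a constant $j$, and $f(x)=O(|x|)$, then $j=0$ and $f$ is a multiple of $v$.
\end{itemize}
In particular $D\ne0$, and $D$ does not divide $S$. By Eq.~\eqref{eq:poly}, $D$ divides $WS^2$, so $W=jD$ for a constant $j$. Then $S(4P-jS)=4AD$, so $D$ divides $4P-jS$. By $(*)$, $4vv'-jv^2=lv$ for a constant $l$. This means $4v'=jv+l$ on $J$. Hence $v$ is smooth on $J$ and $4v''=jv'$, so that $W=jD/4$. Comparison with $W=jD$ gives $j=0$. Thus $v$ is linear on $J$, a contradiction.

\emph{The case $p=3$.} Now $\rho^v$ is the mean, and $\langle x\rangle=0$ on $\mathcal V$. By Eqs.~\eqref{eq:rho} and \eqref{eq:all}, $\E u(X-\E X)=O(c)$ uniformly in $X$. Apply this to the lotteries for which $X-\E X$ takes the two values $x$ and $-\frac12\operatorname{sign}x$, where $0<|x|\le\frac12$. With $\tilde\kappa=-2u(-\frac12)\in[\epsilon,L]$, we get $u(x)=\tilde\kappa x+O(c)$ uniformly on $J$. Hence
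\[
\bar u(x)=\tilde\kappa x+c\,w(x),
\]
with $w$ uniformly bounded on $J$. We may assume that $\tilde\kappa\to\kappa_0>0$ and that $w\to w^*$ weak-$*$ in $L^\infty(J)$. Eq.~\eqref{eq:key} gives $\langle w\rangle=O(c)$. So $\langle w^*\rangle=0$ on $\mathcal V$, and $w^*$ is a multiple of $x$.

By Eq.~\eqref{eq:ubar}, $u=\bar u+c\bar u^2/4+O(c^2)$. At $t=c/2$ we therefore have, uniformly on $J$,
\begin{align*}
u_t&=\tilde\kappa x+cw+O(c^2),\\
\partial_tu_t&=-\frac{u^2}2+\frac{cu^3}6+O(c^2)=-\frac{\tilde\kappa^2x^2}2-c\tilde\kappa xw-\frac{c\tilde\kappa^3x^3}{12}+O(c^2).
\end{align*}
Integrate these against $\varphi$, $\varphi'$ and $\varphi''$. Since $\int x^2\varphi'=-2\langle x\rangle=0$ and $\int x\varphi''=0$, both $\int xw\varphi'$ and $\int w\varphi''$ tend to zero. Thus
\[
G_m\to-\kappa_0,\quad G_t\to-\tfrac12\kappa_0^2\langle x^2\rangle,\quad G_{mm}=o(c),\quad G_{tm}=\tfrac c4\kappa_0^3\langle x^2\rangle+o(c).
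\]
Eq.~\eqref{eq:key} now gives
\[
\frac{\langle\bar u\rangle}{c^3}\longrightarrow\frac{\kappa_0^4}{96}\,\langle x^2\rangle^2
\]
for every probability density in $\mathcal V$. The left-hand side is affine in $\varphi$. The right-hand side is strictly convex on the segment between two such densities with different variances. This contradiction completes the proof.
\end{proof}

\end{document}
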